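\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prn}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathrm{E}}
\newcommand{\MSE}{\mathrm{MSE}}
\DeclareMathOperator{\tr}{trace}

\begin{document}
\title{On Combining Correlated Estimators Under Quadratic Loss: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Nkurunziza [On Combining Estimation Problems Under Quadratic Loss: A
Generalization; arXiv:1509.01541] lowered from 5 to 3 the dimension needed in
the dominance theorem of Judge and Mittelhammer. His result covers a class of
Stein rule estimators, arbitrary correlation, and elliptically contoured or
singular distributions. We prove it in a few lines, from one application of
the Cauchy--Schwarz inequality and the integrability of $\|y\|^{-2}$ over the
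unit ball of $\mathbb{R}^{3}$. The singular case needs no separate argument,
and the two additional assumptions previously made in that case can be dropped.
\end{abstract}

\section{Introduction and statistical model}

\subsection{Introduction}
A vector of $k$ regression coefficients can often be estimated in two ways. A
base estimator, typically least squares, is unbiased. A competing estimator
uses prior information and is biased if that information is wrong. Following
James and Stein~(1961), one may move the first estimator toward the second by
an amount that depends on their distance. Since both come from the same
sample, they are usually correlated; see Kim and White~(2001) and Judge and
Mittelhammer~(2004).

The risk of such a combination is a quadratic polynomial in the shrinkage
constant, provided that the expectations giving its coefficients exist. The
work in the dominance theorem lies in proving that they do. For correlated
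Gaussian estimators, Judge and Mittelhammer~(2004) required $k\geqslant5$.
Nkurunziza~(2015), hereafter N~(2015), replaced this by $k\geqslant3$, enlarged
the class of estimators, and treated elliptically contoured and singular
distributions. We know of no later proof of his theorem, and our purpose is to
give a simpler one.

Section~\ref{sec:model} fixes the model and compares the two proofs.
Section~\ref{sec:class} introduces the estimators and their risk.
Section~\ref{sec:main} contains the theorem, its complete proof and its
extensions, and Section~\ref{sec:conc} concludes. The Appendix, on which nothing
else depends, recovers the explicit inequality of N~(2015).

\subsection{Statistical model and main contributions}\label{sec:model}
Let $\hat\beta$ and $\tilde\beta$ be the base and the competing estimator of
$\beta\in\mathbb{R}^{k}$. Put $U_{1}=\hat\beta-\beta$,
$U_{2}=\tilde\beta-\beta$ and $D=\hat\beta-\tilde\beta$. The Gaussian model is
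\begin{equation}\label{model}
U=\begin{pmatrix}U_{1}\\U_{2}\end{pmatrix}\sim\mathcal{N}_{2k}(m,\bm{V}),
\qquad m=\begin{pmatrix}0\\\gamma\end{pmatrix},\qquad
\bm{V}=\begin{pmatrix}\bm{A}&\bm{\Sigma}\\\bm{\Sigma}'&\bm{\Phi}\end{pmatrix},
\end{equation}
where $\bm{V}$ is positive semidefinite. Then
$D\sim\mathcal{N}_{k}(-\gamma,\bm{\Xi})$, with
$\bm{\Xi}=\bm{A}-\bm{\Sigma}-\bm{\Sigma}'+\bm{\Phi}$. We write $q$ for the rank
of $\bm{\Xi}$, so that $q=k$ in the nonsingular case.

The term that causes difficulty is $\E[U_{1}'D/\|D\|^{2}]$. In N~(2015), its
numerator is written as a quadratic form in $2k$ variables, the expectation is
split by truncation, and each part is estimated through eigenvalue
inequalities. The finiteness of $\E\|D\|^{-2}$ comes from Judge and
Mittelhammer~(2004) and from inverse moments of noncentral chi-square
variables. The singular case has its own proof, which uses two more
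assumptions and a theorem on the distribution of singular quadratic forms.

We replace all of this by two observations. First, one factor $\|D\|$ cancels:
\[
\frac{|U_{1}'D|}{\|D\|^{2}}\leqslant\|U_{1}\|\cdot\frac{1}{\|D\|}.
\]
The right side is integrable as soon as both factors are square-integrable,
whatever their dependence. Second, to bound $\E\|D\|^{-2}$ it is enough to keep
three coordinates of $D$ that have a bounded joint density. Whether the whole
vector has a density is then irrelevant.

The tools are classical. The Cauchy--Schwarz inequality is the standard way to
see that an estimator $X+g(X)$ of a normal mean has finite risk when
$\E\|g(X)\|^{2}<\infty$; see Fourdrinier and Wells~(2012, Section~2.1). It
also appears in N~(2015), at the end of the proof for the singular case, after
an independence argument. The integrability of $\|y\|^{-2}$ near the origin in
dimension at least three is a textbook fact underlying the James--Stein
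estimator. Treating a scale mixture one component at a time is the method of
Strawderman~(1974), and N~(2015) uses it too. Our contribution is to show that
these remarks alone prove the whole theorem.

\section{The Stein rule estimators and their risk}\label{sec:class}

\subsection{The class of estimators}
For a real number $c$ and a measurable function
$h:\mathbb{R}^{k}\times\mathbb{R}^{k}\to\mathbb{R}$, let
\begin{equation}\label{est}
\hat\beta^{S}(h,c)=\hat\beta-c\,h(\hat\beta,\tilde\beta)\,D.
\end{equation}
This is the class of N~(2015). It is written there with $+c$, but the risk
formula given there corresponds to the sign in~\eqref{est}. We keep the same
condition on $h$.

\medskip
\noindent\textbf{Assumption $(\mathcal{H}_{1})$}: \emph{There is a constant
$q_{0}>0$ such that $\|x-y\|^{2}|h(x,y)|\leqslant q_{0}$ for all $x,y$.}
\medskip

The Stein rule (SR) estimator is obtained from $h_{0}(x,y)=\|x-y\|^{-2}$, with
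$h_{0}(x,x)=0$, for which $q_{0}=1$. Below we abbreviate the random variable
$h(\hat\beta,\tilde\beta)$ to $h$.

\subsection{Risk function}
Let $\rho=\E\|U_{1}\|^{2}$ be the mean squared error (MSE) of $\hat\beta$, and
let $\omega=\E\|D\|^{-2}$, with $1/0=+\infty$. Define
\[
\omega(h)=\E\big[h^{2}\|D\|^{2}\big],\qquad
\eta^{\ddag}(h)=\E\,|h\,U_{1}'D|,\qquad
\eta(h)=\E[h\,U_{1}'D],
\]
the last one when $\eta^{\ddag}(h)<\infty$. For the SR estimator we write
$\eta=\eta(h_{0})$ and $\eta^{\ddag}=\eta^{\ddag}(h_{0})$. If $\rho$,
$\omega(h)$ and $\eta^{\ddag}(h)$ are finite, expanding
$\|U_{1}-c\,hD\|^{2}$ gives
\begin{equation}\label{mse}
\MSE\big(\hat\beta^{S}(h,c)\big)=\rho-2c\,\eta(h)+c^{2}\omega(h).
\end{equation}

\section{Main results}\label{sec:main}
The two observations of Section~\ref{sec:model} are the following two
propositions. The first holds for any joint distribution of the estimators.

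\begin{prn}\label{cs}
Suppose that $(\mathcal{H}_{1})$ holds and that $\rho$ and $\omega$ are finite.
Then
\[
\omega(h)\leqslant q_{0}^{2}\,\omega
\qquad\text{and}\qquad
\eta^{\ddag}(h)\leqslant q_{0}\sqrt{\rho\,\omega}.
\]
\end{prn}
\begin{proof}
Since $\omega<\infty$, we have $D\neq0$ almost surely, and
$|h|\,\|D\|\leqslant q_{0}/\|D\|$ by $(\mathcal{H}_{1})$. Squaring and taking
expectations gives the first bound. By the Cauchy--Schwarz inequality,
$\eta^{\ddag}(h)\leqslant q_{0}\,\E\big[\|U_{1}\|/\|D\|\big]
\leqslant q_{0}\sqrt{\rho\,\omega}$.
\end{proof}

\begin{prn}\label{inv}
Suppose that $\bm{\Xi}$ has rank at least $3$. There is a finite constant $K$,
depending only on $\bm{\Xi}$, such that $\E\|T\|^{-2}\leqslant K$ whenever
$T\sim\mathcal{N}_{k}(a,\bm{\Xi})$, $a\in\mathbb{R}^{k}$.
\end{prn}
\begin{proof}
The matrix $\bm{\Xi}$ is the Gram matrix of the centred coordinates of $T$, so
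three of these are linearly independent. The corresponding subvector $Y$ of $T$
has a nonsingular covariance matrix $\bm{\Xi}_{0}$, and hence a density bounded
by $b=\{(2\pi)^{3}\det\bm{\Xi}_{0}\}^{-1/2}$. Since $\|T\|\geqslant\|Y\|$, polar
coordinates in $\mathbb{R}^{3}$ give
\begin{equation}\label{ball}
\E\|T\|^{-2}\leqslant\E\|Y\|^{-2}
\leqslant1+b\int_{\|y\|\leqslant1}\frac{dy}{\|y\|^{2}}=1+4\pi b.
\end{equation}
Take $K=1+4\pi b$.
\end{proof}

\begin{thm}\label{main}
Suppose that \eqref{model} and $(\mathcal{H}_{1})$ hold, and that
$q\geqslant3$. Then:
\begin{enumerate}
\item[\rm(a)] $0<\omega<\infty$ and $|\eta|\leqslant\eta^{\ddag}<\infty$.
\item[\rm(b)] $\omega(h)<\infty$ and $|\eta(h)|\leqslant\eta^{\ddag}(h)<\infty$,
and \eqref{mse} holds for every $c$.
\item[\rm(c)] If $h$ is not almost surely zero, then $\omega(h)>0$, and
\[
\MSE\big(\hat\beta^{S}(h,c)\big)<\MSE(\hat\beta)
\]
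exactly when $c$ lies strictly between $0$ and $2\eta(h)/\omega(h)$. The
smallest MSE is $\rho-\eta^{2}(h)/\omega(h)$, attained at
$c=\eta(h)/\omega(h)$.
\end{enumerate}
\end{thm}
\begin{proof}
We have $\rho=\tr(\bm{A})<\infty$, and $\omega<\infty$ by
Proposition~\ref{inv}. The rest uses only these two facts.
Proposition~\ref{cs} gives~(b). As $D\neq0$ almost surely, $\omega(h)$ vanishes
only if $h=0$ almost surely, and (c) is read off the quadratic~\eqref{mse}.
Taking $h=h_{0}$, for which $\omega(h_{0})=\omega$, gives~(a).
\end{proof}

When $\bm{\Xi}$ is nonsingular the hypothesis is $k\geqslant3$. We then obtain
Corollaries~3.6 and~3.7 of N~(2015), together with the dominance statement of
its Section~2.2.

\begin{rem}
Two qualifications, left implicit in N~(2015), are unavoidable. First,
$h\equiv0$ satisfies $(\mathcal{H}_{1})$ and must be excluded from the claim
$\omega(h)>0$. Second, the interval in~(c), which is the one given in N~(2015),
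depends on the parameters and is empty if $\eta(h)=0$. This can happen for
every $k\geqslant3$. Let $\hat\beta\sim\mathcal{N}_{k}(\beta,\bm{I}_{k})$ and
$\tilde\beta=\hat\beta+\xi$, with $\xi\sim\mathcal{N}_{k}(\gamma,\bm{I}_{k})$
independent of $\hat\beta$. Then $U_{1}$ is centred and independent of $D$, so
$\eta=0$ and the SR estimator has MSE $k+c^{2}\omega\geqslant k$. Dominance must
therefore be understood in the sense of~(c).
\end{rem}

\begin{rem}
The number $3$ cannot be lowered. If $q\in\{1,2\}$ and $\gamma=0$, then $D$ has
a positive continuous density on a subspace of dimension $q$, so
$\omega(h_{0})=\omega=\infty$. Since $\rho<\infty$, the SR estimator has
infinite MSE for every $c\neq0$.
\end{rem}

\subsection{Extension to elliptically contoured distributions}
For $t>0$, let $\mathrm{P}_{t}$ be the distribution
$\mathcal{N}_{2k}(m,t^{-1}\bm{V})$, and let $\E_{t}$ denote expectation when
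$U\sim\mathrm{P}_{t}$. Suppose that, for all Borel sets $G$,
\begin{equation}\label{mix}
\mathrm{P}(U\in G)=\int_{0}^{\infty}\mathrm{P}_{t}(G)\,\nu(dt),
\qquad\text{where}\quad
\int_{0}^{\infty}(t+t^{-1})\,|\nu|(dt)<\infty.
\end{equation}
Here $\nu$ is a signed measure and $|\nu|$ is its total variation, which is
finite because $t+t^{-1}\geqslant2$. The elliptically contoured model of
N~(2015) is the case where $\bm{V}$ is nonsingular and
$\nu(dt)=\kappa(t)\,dt$, with a weight $\kappa$ that may change sign. The
integrability condition in~\eqref{mix} combines the two imposed on $\kappa$
there.

\begin{thm}\label{ell}
Theorem~\ref{main} remains true with \eqref{mix} in place of \eqref{model}.
\end{thm}
\begin{proof}
Under $\mathrm{P}_{t}$, the vector $\sqrt{t}\,D$ is Gaussian with covariance
matrix $\bm{\Xi}$, so $\E_{t}\|D\|^{-2}\leqslant Kt$ by Proposition~\ref{inv}.
Also, $\E_{t}\|U_{1}\|^{2}=\tr(\bm{A})/t$. The law of $U$ is at most the
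positive measure $\int\mathrm{P}_{t}\,|\nu|(dt)$, and hence
\[
\omega\leqslant K\int_{0}^{\infty}t\,|\nu|(dt)<\infty,\qquad
\rho\leqslant\tr(\bm{A})\int_{0}^{\infty}t^{-1}\,|\nu|(dt)<\infty.
\]
These are the two facts used in the proof of Theorem~\ref{main}.
\end{proof}

This proves Theorem~3.8 and Corollary~3.9 of N~(2015).

\subsection{Further cases}

\subsubsection{Singular distributions}
Neither $\bm{V}$ nor $\bm{\Xi}$ was inverted above, so Theorem~\ref{main}
already contains Theorem~3.10 of N~(2015). That theorem also assumes that $h$
is a function of $D$ alone, and that there is a positive definite
$\bm{\Lambda}$ with $\bm{\Lambda}^{1/2}\bm{\Xi}\bm{\Lambda}^{1/2}$ idempotent
and $\bm{\Lambda}\bm{\Xi}\bm{\Lambda}\gamma=\bm{\Lambda}\gamma$. Neither
assumption is needed, nor is the independence of $\tilde\beta$ and $D$ invoked
in its proof. Likewise, Theorem~\ref{ell} includes singular mixtures, an
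extension mentioned without proof in Remark~3.6 of that paper.

\subsubsection{Linear restrictions}
Let $y=\bm{X}\beta+\epsilon$, where $\bm{X}$ is $n\times k$ of rank $k$ and
$\epsilon\sim\mathcal{N}_{n}(0,\sigma^{2}\bm{I}_{n})$, $\sigma>0$. Let
$\hat\beta$ be the least squares estimator, so that
$\bm{A}=\sigma^{2}(\bm{X}'\bm{X})^{-1}$. Let $\tilde\beta$ be the least squares
estimator under a possibly false restriction $\bm{R}\beta=r$, where $\bm{R}$
has full row rank. Then $D=\bm{J}(\bm{R}\hat\beta-r)$, with
$\bm{J}=\bm{A}\bm{R}'(\bm{R}\bm{A}\bm{R}')^{-1}$. Since $\bm{R}\bm{J}$ is the
identity, $\bm{\Xi}=\bm{J}(\bm{R}\bm{A}\bm{R}')\bm{J}'$ has the same rank as
$\bm{R}$. Thus Theorem~\ref{main} applies whenever there are at least three
restrictions.

\section{Conclusion}\label{sec:conc}
The dominance theorem needs only that $\E\|\hat\beta-\beta\|^{2}$ and
$\E\|\hat\beta-\tilde\beta\|^{-2}$ be finite. The cross term then exists
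automatically, which explains why correlation does not raise the required
dimension. Normality has a minor role as well. By~\eqref{ball}, the conclusions
of Theorem~\ref{main} hold for any joint distribution under which the base
estimator has finite MSE and three coordinates of $\hat\beta-\tilde\beta$ have
a bounded joint density.

\appendix
\section{Appendix}
In N~(2015), the main result is reached through an explicit inequality,
Theorem~3.4 of that paper. We did not need it, but it follows from
Proposition~\ref{cs} with the same constants.

Let $\bm{\Xi}=\bm{P}\bm{P}'$ be nonsingular, and put $Z=\bm{P}^{-1}D$ and
$\mu=\E Z$. Let $\psi_{0}$ be the smallest eigenvalue of $\bm{P}'\bm{P}$, and
let $\psi_{1}$ be the largest absolute value of an eigenvalue of
$\bm{B}=\left(\begin{smallmatrix}\bm{0}&\bm{P}'\\
\bm{P}&\bm{0}\end{smallmatrix}\right)$. The bound is infinite when
$\omega=\infty$, so we assume that $\omega$ is finite.

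\begin{prn}
Suppose that $U$ has mean $m$ and covariance matrix $\bm{V}$, and that
$\omega<\infty$. Then, for every $\alpha>0$,
\[
|\eta|\leqslant\eta^{\ddag}<\frac{\alpha^{2}\psi_{1}}{2}\,\omega
+\frac{\psi_{1}\{\tr(\bm{A})+k+\mu'\mu\}}{\alpha^{2}\psi_{0}}.
\]
\end{prn}
\begin{proof}
By Proposition~\ref{cs} and the arithmetic--geometric mean inequality,
\[
\eta^{\ddag}\leqslant\sqrt{\omega\tr(\bm{A})}
\leqslant\frac{\alpha^{2}\psi_{1}}{2}\,\omega
+\frac{\tr(\bm{A})}{2\alpha^{2}\psi_{1}}.
\]
Since $\bm{B}^{2}=\mathrm{diag}(\bm{P}'\bm{P},\bm{P}\bm{P}')$, we have
$\psi_{1}^{2}\geqslant\psi_{0}$, that is, $1/\psi_{1}\leqslant\psi_{1}/\psi_{0}$.
The claim follows, and the inequality is strict because $k>0$.
\end{proof}

The choice $\alpha^{2}=2/\psi_{1}$ gives Corollary~3.5 of N~(2015). This
derivation also avoids a gap in the proof of Proposition~3.3 of that paper.
There the event $\{\|U_{1}\|^{2}+\|Z\|^{2}>\alpha^{2}\}$ is replaced by
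$\{\|Z\|^{2}>\alpha^{2}/2\}$, which need not contain it.

\end{document}
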